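# Counting Defectives Blindly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blind group testing recovers the defective items without knowing the channel law, but it takes their number $d$ as an input. Existing estimators of $d$, in turn, rely on a model for the channel. We ask whether $d$ can be estimated when the probability of a positive outcome is an arbitrary unknown function of the number of defectives in the pool. With independent Bernoulli pools this is expensive: among $p$ items with $d=\Theta(p^\theta)$, $0<\theta<1/2$, every channel requires $\Omega(d\log p)$ tests. We show that pairs of overlapping pools do exponentially better. The probability that both pools of a pair are positive obeys a differential equation that involves $d$ but not the channel. From it we build an efficient non-adaptive estimator that certifies its own accuracy. It succeeds on every channel, monotone or not, once the mutual informations of the individual tests sum to a polylogarithmic quantity. Conversely, no certified estimator succeeds when this sum is below an absolute constant. For every fixed non-constant, non-decreasing channel, $O(\log p)$ tests suffice, which is the optimal order even for known noiseless tests. For general fixed channels the optimal order is $\log p\log\log p$.

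## I. INTRODUCTION

Sparse estimation procedures are usually tuned to the sparsity level, which must therefore be measured first. Group testing [1] is a basic example. A population of $p$ items contains $d$ defectives, and each test reports one noisy bit about a pool of items. Good designs place each item in each pool with probability of order $1/d$.

Huleihel, Elishco and Médard [2] studied *blind* group testing, where the outcome depends on the number of defectives in the pool through an unknown channel. Their decoders do not use the channel, but their design and their decision thresholds use $d$. This raises the question of where a blind tester gets $d$ from. Earlier work on counting falls into the following groups.

- **Known channel:** For noiseless tests, a constant-factor estimate takes $O(\log p)$ non-adaptive tests [3, 4], and far fewer adaptive ones [5]. The order $\log p$ is optimal, also for a known constant threshold [6]. An adaptive estimator for symmetric noise appears in [7].
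- **Parametric uncertainty:** If only a sensitivity and a specificity are unknown, three pool sizes determine the prevalence [8]. This model excludes dilution.
- **Arbitrary channel:** In fingerprinting, $d$ is the size of a coalition. It is known there that the positive rate, as a function of the pool density, does not identify $d$ (see [9, Section III] and references therein).
- **Boolean functions:** Approximating the number of relevant variables is easy for parities, but needs a number of queries nearly linear in $d$ for general functions, even in a property testing relaxation [10].

The obstruction in the third group is simple. Take $2d$ defectives and let a fresh random half of them be active in each test. A random pool of any size is then positive exactly as often as with $d$ defectives. This suggests that a blind tester must find the defectives in order to count them.

We show that this is essentially so for independent pools when $d\le p^{1/2-\Omega(1)}$, and false for general designs. Let $G(a,b,\kappa)$ be the probability that two random pools both test positive, where $a$ and $b$ are their densities and $\kappa$ is the covariance of an item's two membership indicators. For every channel,
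$$d\,\partial_\kappa G=\partial_a\partial_bG+\kappa\,\partial_\kappa^2G. \tag{1}$$
Thus $d$ is a ratio of observable quantities. Using (1), we determine the cost of blind counting on every channel, up to polylogarithmic factors. If a test carries $I$ nats, counting takes about $1/I$ tests, whereas non-adaptive recovery needs at least order $d\log(p/d)/I$. For channels that do not vary with $p$, we obtain the exact order in $p$. To our knowledge, these are the first guarantees for counting with no model for the channel.

Identity (1) is a finite-population relative of Price's theorem for Gaussian inputs [11], and it follows from the standard biased Fourier expansion [12, Ch. 8]. Counting hidden units by comparing fluctuations with a mean response is also an old idea, used for example for ion channels [13], where the response is linear.

The main difficulty is to make (1) quantitative. The channel may oscillate at any frequency, may respond only to rare counts, and may depend on $d$. Derivatives must therefore be measured on an unknown scale, and the averaging needed to measure them could cancel the signal. We integrate (1) against a weight that makes the denominator a sum of squares, and we prove that one of logarithmically many scales always retains the signal.

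Section II fixes notation and Section III describes the model and the basic experiment. The results are stated in Section IV and proved in Section V. Section VI concludes.

## II. NOTATION

Logarithms are natural unless a base is shown. We write $[p]=\{1,\dots,p\}$ and $(d)_j=d(d-1)\cdots(d-j+1)$. Bernoulli and binomial laws are denoted by $\mathrm{Ber}$ and $\mathrm{Bin}$, relative entropy by $D_{\rm KL}$, and total variation distance by $\mathrm{TV}$. For a density $q\in(0,1)$ we put $\sigma^2=q(1-q)$. A *power of two* may have a negative exponent. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_f,C_f$ may depend on $f$.

## III. PROBLEM FORMULATION

An *instance* $(d,f)$ consists of an integer $1\le d\le p$ and a channel $f:\{0,\dots,d\}\to[0,1]$. The defective set $\mathcal D$ is a uniform $d$-subset of $[p]$; our upper bounds hold for each fixed $\mathcal D$. A test on a pool $A\subseteq[p]$ is positive with probability $f(|A\cap\mathcal D|)$. Different tests have independent noise, even on the same pool. This is the measurement model of [2]. It includes:

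1) *Noiseless model:* $f(k)=\mathbb 1\{k\ge1\}$.
2) *Symmetric noise model:* $f(0)=\omega$ and $f(k)=1-\omega$ for $k\ge1$, with $\omega<1/2$.
3) *Dilution model:* $f(k)=1-\omega^k$, with $0<\omega<1$.

Fix $\varepsilon,\delta\in(0,1/4]$. A *counter* knows $p$, performs at most $n$ tests, and either outputs a number $\hat d$ or abstains. An output is *wrong* if $|\hat d-d|>\varepsilon d$. Abstention must be allowed, since a constant channel reveals nothing.

- The counter *succeeds* on $(d,f)$ if, with probability at least $1-\delta$, it outputs a number that is not wrong.
- The counter is *honest* if, on every instance, it outputs a wrong number with probability at most $\delta$.

For $N\sim\mathrm{Bin}(d,q)$, let $F(q)=\mathbb Ef(N)$. The information in one test of density $q$ is
$$I_q(f)\triangleq I(N;Y)=\min_Q\mathbb E\,D_{\rm KL}\big(\mathrm{Ber}(f(N))\,\|\,Q\big). \tag{2}$$
For a probability measure $\mu$ on $[0,1]$, called a *profile*, let $I_\mu(f)=\int I_q(f)\,\mu(dq)$. The profile of a non-adaptive design $A_1,\dots,A_n$ is the law of $|A_i|/p$ for a uniform index $i$.

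An *$(a,b,\kappa)$-pair* is a pair of pools $(A,A')$ for which the vectors $(\mathbb 1\{j\in A\},\mathbb 1\{j\in A'\})$, $j\in[p]$, are i.i.d. with means $a,b$ and covariance $\kappa$. As above, $G(a,b,\kappa)$ is the probability that both pools test positive. Our counters are built from the following experiment.

**Probes:** A probe has parameters $q\in(0,1)$, $t\in(0,1]$ and $\Gamma\ge16/(\sigma^2t)$. Put $h=\sqrt{t/\Gamma}\le\sigma t/4$. Draw $U_1,U_2,U_3$ independently and uniformly from $[-1,1]$, and set
$$\xi=hU_1,\qquad \eta=hU_2,\qquad \rho=1-\tfrac{3t}4+\tfrac t4U_3\in[1-t,\,1-\tfrac t2].$$
Test an $(a,b,\kappa)$-pair with $a=q+\sigma\xi$, $b=q+\sigma\eta$ and $\kappa=\sigma^2\rho$. Such a pair exists because
$$\min\{a(1-b),\,b(1-a)\}\ge\sigma^2(1-t/4)^2\ge\kappa\ge0.$$
Let $Z$ be the indicator that both tests are positive.

Let $\psi(x)=\frac{15}8(1-x^2)^2$, so that $\mathbb E\psi(U_1)=1$. Regard $w=\psi(U_1)\psi(U_2)\psi(U_3)$ as a function of $(\xi,\eta,\rho)$, and define the weights
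$$\alpha=t\big[\partial_\xi\partial_\eta w+\partial_\rho^2(\rho w)\big],\qquad\beta=-t\,\partial_\rho w. \tag{3}$$
Repeat the experiment $M$ times independently, and let $\bar Z,\hat\alpha,\hat\beta$ be the averages of $Z,\alpha Z,\beta Z$. At level $\ell\ge1$ the probe returns the interval
$$\mathcal C=\big\{k\in[1,p]:|\hat\alpha-k\hat\beta|\le(\Gamma+k)r\big\},\qquad r=C_0\Big(\sqrt{\bar Z\ell/M}+\ell/M\Big), \tag{4}$$
where $C_0$ is a large absolute constant. This is a confidence set for a ratio in the manner of Fieller [14].

**Decision rule:** The counter runs several probes and intersects their intervals. If the result is a non-empty interval $[k_1,k_2]$ with $k_2\le(1+\varepsilon)k_1$, it outputs $k_1$. Otherwise it abstains. If all the intervals contain $d$, the output is never wrong. If in addition one of them is *short*, meaning contained in $[(1-\varepsilon/3)d,(1+\varepsilon/3)d]$, the counter does not abstain.

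## IV. MAIN RESULTS

### A. Counting with Pairs of Pools

**Theorem 1.** *For every instance, $G$ is a polynomial that satisfies (1). Consequently, every probe satisfies*
$$\mathbb E[\alpha Z]=d\cdot\mathbb E[\beta Z]. \tag{5}$$

Equation (5) is exact, so no smoothness of $f$ is needed to control a bias. The next theorem is our main result.

**Theorem 2.** *For every $p,n,\varepsilon,\delta$ and every profile $\mu$, there is an honest non-adaptive counter with $n$ tests that succeeds on every instance satisfying*
$$n\,I_\mu(f)\ge C\varepsilon^{-2}\log^{13}(np/\delta). \tag{6}$$
*Given samples from $\mu$, it runs in time polynomial in $n$ and $p$.*

The exponent 13 has not been optimized. Sharper bounds for special classes appear in Section IV-C.

### B. Converse Results

The *dilution* of $(d,f)$ is the instance $(2d,f^\uparrow)$ in which, for each test, a fresh uniform $d$-subset of the $2d$ defectives is active, and $f$ is applied to the number of active defectives in the pool. That is,
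$$f^\uparrow(k)=\binom{2d}{d}^{-1}\sum_j\binom kj\binom{2d-k}{d-j}f(j).$$
A counter *separates* $(d,f)$ from its dilution if it succeeds on $(d,f)$ and is wrong on $(2d,f^\uparrow)$ with probability at most $\delta$. An honest counter that succeeds on $(d,f)$ has this property, as does any counter that succeeds on both instances. The next two theorems hold even for counters tailored to these two instances.

**Theorem 3.** *Let $d\le p/2$, and suppose that a counter with $n$ tests separates $(d,f)$ from its dilution. If it is non-adaptive with profile $\mu$, then $nI_\mu(f)\ge1/2000$. If it is adaptive, then $n\max_qI_q(f)\ge1/2000$.*

Theorems 2 and 3 match for each channel and each profile, up to the factor in (6). In particular, pairs of pools are nearly as good as any other non-adaptive construction.

**Corollary 1.** *Given any honest non-adaptive counter with $n$ tests, apply Theorem 2 with its profile and with $Cn\varepsilon^{-2}\log^{13}(np/(\varepsilon\delta))$ tests. The resulting counter succeeds on every instance with $d\le p/2$ on which the given counter succeeds.*

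Dependence between the pools is essential. Call a design *independent Bernoulli* if, given arbitrary and possibly random densities $q_1,\dots,q_n$ chosen in advance, each item enters the $i$th pool with probability $q_i$, independently over items and pools. This covers the design of [2] and Tardos codes [15].

**Theorem 4.** *Let $d\le p/2$ and let $f$ be any channel. If a counter with an independent Bernoulli design separates $(d,f)$ from its dilution, then*
$$n>d\log\Big(1+\frac p{10d^2}\Big). \tag{7}$$

For $d=\Theta(p^\theta)$, the right side of (7) grows polynomially in $p$ for every $\theta\in(0,1)$. For $\theta<1/2$ it equals $(1-2\theta+o(1))\,d\log p$, which is the order required for full recovery in the standard models.

### C. Comparison and Examples

*1) Fixed channels:* Let $f:\{0,1,2,\dots\}\to[0,1]$ be non-constant and independent of $p$. Let $k_0$ be the least $k$ with $f(k)\ne f(0)$. Tests carry no information unless $d\ge k_0$.

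**Theorem 5.** *There is an honest non-adaptive counter, depending only on $(p,n,\varepsilon,\delta)$, with the following property. For every non-constant $f$ there is $K=K(f,\delta)$ such that, for $p\ge K$ and $k_0\le d\le p$, the counter succeeds on $(d,f)$ in each of these cases:*

*(a) $f$ is non-decreasing and $n\ge K\varepsilon^{-2}\log p$;*

*(b) $f$ is arbitrary and $n\ge K\varepsilon^{-2}\log p\,\log\log p$.*

*Both orders in $p$ are optimal. Even when $f$ is known, a non-adaptive counter that succeeds for all $d$ needs $\Omega(\log p)$ tests in the noiseless model, and $\Omega(\log p\log\log p)$ tests for $f(k)=\frac12+\frac14\mathbb 1\{k=1\}$.*

The first lower bound is due to [6]. Part (a) covers the three models of Section III and all fixed thresholds. It attains the order of the known-channel estimators of [4, 6] with a single counter that is told nothing about the channel.

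*2) A promise on the endpoints only:* Suppose we know only that the empty pool and the whole population give different positive rates.

**Corollary 2.** *Let $2\le d_{\max}\le p$ and $0<\Delta\le1$, and fix $\varepsilon,\delta$. Consider all instances with $d\le d_{\max}$ and $|f(d)-f(0)|\ge\Delta$. A non-adaptive counter succeeds on all of them with $O(d_{\max}\Delta^{-2}\log^{13}(p/\Delta))$ tests. Every counter that succeeds on all of them, adaptive or not, needs $\Omega(d_{\max}\Delta^{-2})$ tests.*

*Proof:* Let $\mu$ have the arcsine density $1/(\pi\sigma)$. We use a calculation familiar from fingerprinting [16]. Pinsker's inequality and the term $j=1$ of (9) below give $I_q\ge2\,\mathrm{Var}f(N)\ge2\sigma^2F'(q)^2/d$. Hence
$$I_\mu\ge\frac2d\Big(\int\sigma|F'|\,d\mu\Big)^2\ge\frac{2\Delta^2}{\pi^2d},$$
and Theorem 2 applies.

For the converse, take $d=\lfloor d_{\max}/2\rfloor$ and $f(k)=(1-\Delta)/2+\Delta k/d$. This instance and its dilution both satisfy the promise. Bounding relative entropy by $\chi^2$ gives $I_q\le\mathrm{Var}f(N)/[F(1-F)]\le\Delta^2/d$. Now apply Theorem 3. ∎

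Blindness can therefore be expensive when the channel varies with the problem size. If $f(k)=k/d_{\max}$ is known, testing the whole population $O(\varepsilon^{-2})$ times counts any $d\in[d_{\max}/4,d_{\max}]$.

*3) Symmetric Boolean functions:* A deterministic channel is a symmetric Boolean function of $d$ unknown variables among $p$. Symmetry removes the nearly linear lower bound of [10].

**Corollary 3.** *Fix $\delta$. If an unknown symmetric function of $d$ out of $p$ variables has variance at least $v$ under the uniform distribution, then $d$ can be estimated within a factor $1\pm\varepsilon$ with $O(\varepsilon^{-2}v^{-4}\log^4p\,\log\log p)$ non-adaptive queries.*

## V. PROOFS OF MAIN RESULTS

### A. Proof of Theorem 1

Expand the multilinear extension of $f(x_1+\dots+x_d)$ around $(a,\dots,a)$. Its restriction to the diagonal is $F$. By symmetry and the chain rule, for $x\in\{0,1\}^d$,
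$$f(x_1+\dots+x_d)=\sum_{S\subseteq[d]}\frac{F^{(|S|)}(a)}{(d)_{|S|}}\prod_{i\in S}(x_i-a). \tag{8}$$
Multiply the expansions for the two pools and take expectations. Terms with different sets $S$ vanish, so
$$G(a,b,\kappa)=\sum_{j=0}^d\frac{\kappa^j}{j!\,(d)_j}F^{(j)}(a)F^{(j)}(b). \tag{9}$$
Therefore
$$\partial_\kappa G=\sum_{j=0}^{d-1}\frac{\kappa^j}{j!\,(d)_{j+1}}F^{(j+1)}(a)F^{(j+1)}(b).$$
The operator $d-\kappa\partial_\kappa$ multiplies the $j$th term by $d-j=(d)_{j+1}/(d)_j$. Since $F^{(d+1)}=0$, the result is $\partial_a\partial_bG$. This proves (1).

In the variables of a probe, (1) reads $d\,\partial_\rho G=\partial_\xi\partial_\eta G+\rho\,\partial_\rho^2G$. The point $(\xi,\eta,\rho)$ is uniform on a box, and $\psi,\psi'$ vanish at $\pm1$. Integration by parts gives
$$\mathbb E[\beta Z]=t\,\mathbb E[w\,\partial_\rho G],\qquad\mathbb E[\alpha Z]=t\,\mathbb E\big[w(\partial_\xi\partial_\eta G+\rho\,\partial_\rho^2G)\big], \tag{10}$$
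and (5) follows. ∎

### B. Proof of Theorem 2 and Corollary 3

For a given probe and instance, define
$$z=\mathbb EZ,\qquad B=\mathbb E[\beta Z],\qquad\lambda=\frac{Bd}{\Gamma+d}.$$
Also put
$$b_j(\xi)=\frac{\sigma^jF^{(j)}(q+\sigma\xi)}{\sqrt{j!\,(d)_j}},\qquad b_j=b_j(0),\qquad\bar b_j=\mathbb E[\psi(U_1)\,b_j(hU_1)].$$
Then $G=\sum_j\rho^jb_j(\xi)b_j(\eta)$. Since $\xi$ and $\eta$ are independent and carry the same weight, (10) gives
$$B=t\,\mathbb E\Big[\psi(U_3)\sum_{j\ge1}j\rho^{j-1}\bar b_j^{\,2}\Big]\ge0. \tag{11}$$

**Lemma 1.** *With probability at least $1-6e^{-\ell}$, both of the following hold. The interval (4) contains $d$. If $\lambda>0$ and $M\ge C\ell z/(\varepsilon\lambda)^2$, the interval is short.*

*Proof:* By (3), $|\beta|\le C$ and $|\alpha|\le C(t/h^2+1/t)\le C\Gamma$. Let $r_0=\sqrt{z\ell/M}+\ell/M$. By (5) and Bernstein's inequality, with probability at least $1-6e^{-\ell}$,
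$$|\bar Z-z|\le Cr_0,\qquad|\hat\beta-B|\le Cr_0,\qquad|\hat\alpha-dB|\le C\Gamma r_0.$$
The first bound shows that $\bar Z+\ell/M$ and $z+\ell/M$ agree up to an absolute factor. For a sufficiently large fixed $C_0$, we therefore have $|\hat\beta-B|\le r$, $|\hat\alpha-dB|\le\Gamma r$ and $r\le Cr_0$. Hence $d\in\mathcal C$, and every $k\in\mathcal C$ satisfies
$$|k-d|B\le2(\Gamma+k)r\le2(\Gamma+d)r+2|k-d|r.$$
Since $\lambda\le B\le Cz$, the assumption on $M$ gives $r\le\varepsilon\lambda/12\le B/4$. Thus $|k-d|\le4(\Gamma+d)r/B\le\varepsilon d/3$. ∎

The next lemma is the core of the argument. It shows that some probe retains the variance of the channel.

**Lemma 2.** *Suppose $\nu\triangleq d\sigma^2\ge1/4$. For $N\sim\mathrm{Bin}(d,q)$, let $u=\mathbb Ef(N)^2$ and $v=\mathrm{Var}f(N)>0$. There is a probe at density $q$, with $t>1/(4d)$ and $\Gamma\le2^{10}d^2$ both powers of two, such that*
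$$z\le2u,\qquad\lambda\ge\frac{c\,v^2}{u\log(e/u)\log(4d)}. \tag{12}$$

*Proof:* Let $\Phi(\rho)=\sum_j\rho^jb_j^2$. The two pools of a $(q,q,\sigma^2)$-pair coincide, so $\Phi(1)=u$ and $\Phi(1)-\Phi(0)=v$. Put $K=\Phi'(1)/v\in[1,d]$.

*Step 1: a bound on $K$.* Let $N'\sim\mathrm{Bin}(d-1,q)$ and $W=(1-q)N+q(d-N)$. By (8), and then by $f\ge0$,
$$\Phi'(1)=\nu\,\mathbb E\big(f(N'+1)-f(N')\big)^2\le\nu\,\mathbb E\big[f(N'+1)^2+f(N')^2\big]=\mathbb E[Wf(N)^2].$$
The variable $W$ is a sum of independent $[0,1]$-valued variables and has mean $2\nu$, so $\mathbb Ee^W\le e^{4\nu}$. Jensen's inequality under the density $f(N)^2/u\le1/u$ gives $\mathbb E[Wf(N)^2]/u\le4\nu+\log(1/u)$. Since $\nu\ge1/4$,
$$K\le4\nu\,(u/v)\log(e/u). \tag{13}$$

*Step 2: the scale.* Let $t$ maximize
$$\Lambda(t)=t\min(1,\nu t)\,\Phi'(1-t)$$
over $t\in\{1,\frac12,\frac14,\dots\}$. In the integral $v=\int_0^1\Phi'(1-s)\,ds$, the range $s\le1/(2K)$ contributes at most $v/2$. The rest is covered by at most $\log_2(4d)$ dyadic intervals $[s,2s]$ with $s>1/(4K)$, each contributing at most $s\Phi'(1-s)$. Therefore
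$$\Lambda(t)\ge\frac{v\min(1,\nu/K)}{8\log_2(4d)}. \tag{14}$$

If $t\le1/(4d)$, then $\Phi'(1-2t)\ge(1-2t)^{d-1}\Phi'(1-t)>\frac12\Phi'(1-t)$, which gives $\Lambda(2t)>\Lambda(t)$. Hence $t>1/(4d)$. Comparing $\Lambda(t)$ with $\Lambda(t/4)$ also gives
$$\Phi'(1-t/4)\le16\,\Phi'(1-t). \tag{15}$$

Let $\Gamma$ be the least power of two that is at least $\max\{512d,\,16d/(\nu t)\}$. This choice is admissible and satisfies $\Gamma\le2^{10}d^2$. Moreover,
$$d/(\Gamma+d)\ge c\min(1,\nu t). \tag{16}$$

*Step 3: averaging does not cancel the signal.* From the definition, $b_j'(\xi)=\sqrt{(j+1)(d-j)}\,b_{j+1}(\xi)$. Taylor's formula therefore gives
$$|b_j(\xi)-b_j|\le\sum_{i=1}^{d-j}\sqrt{\frac{(d\xi^2)^i}{i!}}\sqrt{\binom{j+i}{i}}\;|b_{j+i}|.$$
Apply the Cauchy–Schwarz inequality with weights $(t/4)^i$. For $|\xi|\le h$ we have $e^{4d\xi^2/t}-1\le e^{4d/\Gamma}-1\le1/64$, so
$$(b_j(\xi)-b_j)^2\le\frac1{64}\sum_{k\ge j}\binom kj(t/4)^{k-j}b_k^2.$$
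Let $\rho\in[1-t,1-t/2]$. Summing over $j$, and using the binomial theorem and (15), we obtain
$$\sum_j\rho^j(b_j(\xi)-b_j)^2\le\frac{\Phi(\rho+t/4)}{64}\le\frac u{64}, \tag{17}$$
$$\sum_jj\rho^{j-1}(b_j(\xi)-b_j)^2\le\frac{\Phi'(\rho+t/4)}{64}\le\frac{\Phi'(1-t)}4. \tag{18}$$

By (17) and the Cauchy–Schwarz inequality, $G\le(9/8)^2u$ on the whole box. Thus $z\le2u$.

By convexity, (18) remains true with $\bar b_j$ in place of $b_j(\xi)$. Since $\sum_jj\rho^{j-1}b_j^2=\Phi'(\rho)\ge\Phi'(1-t)$, the triangle inequality gives $\sum_jj\rho^{j-1}\bar b_j^{\,2}\ge\Phi'(1-t)/4$. By (11), $B\ge t\Phi'(1-t)/4$. By (16), $\lambda\ge c\Lambda(t)$. Now (13) and (14) give (12). ∎

On a weak channel, $v$ can be much smaller than $u$. We remedy this by testing each pool $m$ times and recording whether the number of positives lies in a *half-line* $T$, that is, a non-empty proper initial or final segment of $\{0,\dots,m\}$. This simulates the channel
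$$g(k)=\mathbb P\{\mathrm{Bin}(m,f(k))\in T\}$$
with the same $d$. The following lemma is proved in Appendix A.

**Lemma 3.** *If $I=I_q(f)>0$, there are a power of two $m\ge1$ and a half-line $T$ such that, for $N\sim\mathrm{Bin}(d,q)$,*
$$\mathbb Eg(N)^2\le5\,\mathrm{Var}\,g(N),\qquad\mathrm{Var}\,g(N)\ge\frac{c\,mI}{\log^3(e/I)}.$$

We now construct the counter. Write $L=\log(np/\delta)$.

*Spending a budget $n'\le n$ at a density $q\in(0,1)$.* Consider all triples $(t,\Gamma,m)$ of powers of two with
$$1/(4p)<t\le1,\qquad16/(\sigma^2t)\le\Gamma\le2^{10}p^2,\qquad1\le m\le n.$$
There are $R\le CL^3$ of them. For each, run the probe $(q,t,\Gamma)$ with $M=\lfloor n'/(2mR)\rfloor$ pairs, testing every pool $m$ times. Skip the triple if $M=0$. For every half-line $T$, compute the interval (4) of the simulated channel at level $\ell=\log(12n/\delta)$.

We claim that one of these intervals meets the condition on $M$ in Lemma 1 whenever
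$$d\sigma^2\ge1/4\qquad\text{and}\qquad n'I_q(f)\ge C_1\varepsilon^{-2}L^{11}, \tag{19}$$
where $C_1$ is a large constant. Take $g$ from Lemma 3 and let $v$ be its variance. Since $I_q\ge1/n$, we have $v\ge cmI_q/L^3$. Together with (19) and $v\le1$, this gives $m\le n$ and $v\ge1/n$. Lemma 2, applied to $g$, provides a probe in our list with $z\le10v$ and $\lambda\ge cv/L^2$. It is therefore enough to have $M\ge CL^5/(\varepsilon^2v)$. On the other hand,
$$\frac{n'}{2mR}\ge\frac{c\,n'I_q}{L^6v}\ge\frac{c\,C_1L^5}{\varepsilon^2v},$$
which proves the claim.

*Choosing the densities.* Let $J=\lceil\log_2(2p)\rceil$ and $H_n=\sum_{i\le n}1/i$. Spend $n/(4J)$ at each of the densities $2^{-j}$ and $1-2^{-j}$, $1\le j\le J$. Then draw $q_1,\dots,q_n$ independently from $\mu$, and spend $n/(2iH_n)$ at $q_i$, unless $q_i\in\{0,1\}$. This allocation is a form of Levin's work investment strategy (see [17]). At most $n$ tests are used.

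A triple that is not skipped uses at least $2m$ tests and yields $2m$ intervals, so there are at most $n$ intervals in all. Given the densities, the events of Lemma 1 hold simultaneously with probability at least $1-\delta/2$. Hence the counter is honest.

It remains to show that, under (6), some density satisfies (19) with probability at least $1-\delta/2$. Put $\tau=C_2L^{12}/(\varepsilon^2n)$, with $C_2$ large compared to $C_1$. The events $\{I_{q_i}\ge i\tau\}$ are independent. Since $I_q\le n\tau$ for all $q$, their probabilities sum to
$$\int\lfloor I_q/\tau\rfloor\,\mu(dq)\ge I_\mu/\tau-1\ge\log(2/\delta).$$
So one of them occurs with probability at least $1-\delta/2$. If the corresponding density has $dq_i(1-q_i)\ge1/4$, it satisfies (19).

Otherwise $\min(q_i,1-q_i)<1/(2d)$, and by symmetry we may assume $q_i<1/(2d)$. Let $q^*$ be the power of two in $[1/(2d),1/d)$. Then $q^*\le1/2$ and $dq^*(1-q^*)\ge1/4$. Pointwise,
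$$\mathrm{Bin}(d,q_i)\le(1-q^*)^{-d}\,\mathrm{Bin}(d,q^*)\le4\,\mathrm{Bin}(d,q^*).$$
By (2), $I_{q^*}\ge I_{q_i}/4\ge\tau/4$. Thus $q^*$, with its budget $n/(4J)$, satisfies (19). This proves Theorem 2. ∎

For Corollary 3, use only $q=1/2$ and $m=1$. There are $O(\log^2p)$ probes, so $\ell=O(\log\log p)$ suffices. Since $u\log(e/u)\le1$, Lemma 2 gives $\lambda\ge cv^2/\log(4p)$ for one of them. Lemma 1, with $z\le1$, finishes the proof. ∎

### C. Proof of Theorem 3

We use the following comparison, proved in Appendix B.

**Lemma 4.** *Let $d\le p/2$, let $S$ be a uniform $d$-subset of $[p]$, and let $|A|=qp$. Then $\mathbb P\{|A\cap S|=k\}\le3\,\mathbb P\{\mathrm{Bin}(d,q)=k\}$ for all $k$.*

Let $P_0$ be the law of the transcript, including the counter's random seed, when each tested pool $A$ is answered independently by $\mathrm{Ber}(\bar f(A))$, where $\bar f(A)=\mathbb Ef(|A\cap S|)$. Let $\mu$ be the law of $|A_i|/p$ under $P_0$, for a uniform index $i$. For a non-adaptive counter, this is its profile. It thus suffices to prove $nI_\mu(f)\ge1/2000$.

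Take either $(d,f)$ or its dilution, and let $P_{\mathcal D}$ be the law of the transcript given $\mathcal D$. Let $Q_i$ and $Q_i^0$ be the conditional laws of the $i$th outcome, given the past, under $P_{\mathcal D}$ and $P_0$. Put
$$\gamma_i=-\log\sum_y\sqrt{Q_i(y)Q_i^0(y)}\le\tfrac12D_{\rm KL}(Q_i\|Q_i^0).$$

Fix a pool of size $qp$ and average this relative entropy over $\mathcal D$. For $(d,f)$, the result is the mutual information with a hypergeometric input, which is at most $3I_q(f)$ by (2) and Lemma 4. For the dilution it is no larger, by convexity, because the active set is a uniform $d$-subset of $[p]$. Since $P_0$ does not depend on $\mathcal D$,
$$\mathbb E_{\mathcal D}\,\mathbb E_{P_0}\sum_i\gamma_i\le\tfrac32\,nI_\mu(f). \tag{20}$$

Fix $\mathcal D$ and $x>0$. Let $\tau$ be the first index with $\gamma_1+\dots+\gamma_\tau>x$, and set $\tau=\infty$ if there is none. Each $\gamma_i$ is determined before the $i$th outcome. We may therefore define a law $\tilde P$ that answers as $P_{\mathcal D}$ before time $\tau$ and as $P_0$ from time $\tau$ on. For each seed, summing successively over the outcomes gives
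$$\sum_{y_1,\dots,y_n}\sqrt{\tilde P(y)P_0(y)}\;e^{\sum_{i<\tau}\gamma_i}=1.$$
The Bhattacharyya coefficient of $\tilde P$ and $P_0$ is thus at least $e^{-x}$, and $\mathrm{TV}(\tilde P,P_0)\le\sqrt{1-e^{-2x}}\le\sqrt{2x}$. For every event $E$,
$$P_{\mathcal D}(E)\ge\tilde P(E,\ \tau=\infty)\ge P_0(E)-P_0\{\tau<\infty\}-\sqrt{2x}.$$

Take $x=1/200$ and average over $\mathcal D$. By (20) and Markov's inequality, the transcript of each instance is within total variation $0.1+300\,nI_\mu$ of $P_0$.

The event $\{\hat d\in[3d/4,5d/4]\}$ has probability at least $3/4$ on $(d,f)$ and at most $1/4$ on its dilution. The two transcripts are therefore at distance at least $1/2$. Hence $1/2\le0.2+600\,nI_\mu$, as required. ∎

### D. Proof of Theorem 4

We use a second moment calculation of the kind applied to detection in [18]. Condition on the densities. The two instances have the same function $F$. Let $P_0$ draw the pools from the design and draw the outcomes $Y_i\sim\mathrm{Ber}(F(q_i))$ independently of them. Tests with $F(q_i)\in\{0,1\}$ have deterministic outcomes and may be dropped.

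Let $(d',f')$ be either instance, and let $P$ be the law of its pools and outcomes. For independent defective sets $\mathcal D,\mathcal D'$,
$$1+\chi^2(P\|P_0)=\mathbb E_{\mathcal D,\mathcal D'}\prod_i\left(1+\frac{\mathrm{Cov}\big(f'(|A_i\cap\mathcal D|),\,f'(|A_i\cap\mathcal D'|)\big)}{F(q_i)(1-F(q_i))}\right).$$
Put $V=|\mathcal D\cap\mathcal D'|$. By (8), the covariance equals $\sum_{j\ge1}b_j^2\binom Vj/\binom{d'}j$, where the $b_j$ belong to $(d',f')$ at density $q_i$. It therefore lies between $0$ and $(V/d')F(q_i)(1-F(q_i))$. Hoeffding's comparison of sampling with and without replacement [19, Theorem 4] gives
$$1+\chi^2(P\|P_0)\le\mathbb Ee^{nV/d'}\le\exp\Big(\frac{d'^2}p\big(e^{n/d'}-1\big)\Big).$$

If (7) fails, the exponent is at most $1/10$ for $d'=d$ and at most $1/5$ for $d'=2d$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the two instances are then at distance less than $0.4$. Separation requires distance at least $1/2$. ∎

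### E. Proof of Theorem 5

*The counter.* Let $J=\lceil2\log_2p\rceil$. If $n<4J$, abstain. Otherwise, for each $1\le i\le J$, run the probe with $q=2^{-i}$, $t=1$, $\Gamma=16/\sigma^2$ and $M=\lfloor n/(2J)\rfloor-1$. Also perform two pilot tests, one on a Bernoulli pool of density $2^{-i}$ and one on the empty pool. Let $V_i$ be the first pilot outcome minus the second.

For $1\le s\le J$, let $\hat\imath_s$ maximize $\sum_{j\le i}(V_j-2^{-s})$ over $0\le i\le J$. Evaluate probe $i$ at level $\ell_i=\log(12/(\delta\pi_i))$, where
$$\pi_i=\frac1{4J}+\frac14\sum_{s=1}^J2^{-s-|i-\hat\imath_s|}.$$
The pilots affect only the levels, so the design is non-adaptive. They are independent of the probes, and $\sum_i\pi_i\le1$. Hence all events of Lemma 1 hold with probability at least $1-\delta/2$, and the counter is honest.

*Part (b).* Let $\Delta=|f(k_0)-f(0)|$, and let $i^*$ be the least $i$ with $d2^{-i}\le\Delta2^{-k_0-2}$. For large $p$ we have $i^*\le J$. With $\nabla$ the forward difference operator,
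$$F^{(k_0)}(a)=(d)_{k_0}\,\mathbb E\big[(\nabla^{k_0}f)(\mathrm{Bin}(d-k_0,a))\big].$$
Here $|\nabla^{k_0}f(0)|=\Delta$, and $|\nabla^{k_0}f|\le2^{k_0-1}$ everywhere. In probe $i^*$, the binomial variable is non-zero with probability at most $da\le\Delta2^{-k_0-1}$. So the expectation has constant sign and magnitude at least $\Delta/2$. This yields
$$\bar b_{k_0}^{\,2}\ge\binom d{k_0}\sigma^{2k_0}\frac{\Delta^2}4\ge\Big(\frac{d\sigma^2}{k_0}\Big)^{k_0}\frac{\Delta^2}4\ge c_f.$$
By (11), $B\ge c_f$. Since $\Gamma\le C_fd$, also $\lambda\ge c_f$. Thus probe $i^*$ is short once $M\ge C_f\ell_{i^*}/\varepsilon^2$. As $\ell_{i^*}\le\log(48J/\delta)$, part (b) follows.

*Part (a).* It suffices to show that, with probability at least $1-\delta/2$, the level $\ell_{i^*}$ is bounded in terms of $f$ and $\delta$. Put $i_0=\lfloor\log_2(2d)\rfloor$, so that $|i^*-i_0|\le C_f$. For $j\le i_0$, monotonicity gives
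$$\mathbb EV_j\ge\Delta\,\mathbb P\{\mathrm{Bin}(d,1/(2d))\ge k_0\}\ge\tfrac12\Delta(2k_0)^{-k_0}.$$
Fix $s=s(f)$ such that the right side is at least $2^{1-s}$. For all $j$ we also have $\mathbb EV_j\le d2^{-j}$. The increments $V_j-2^{-s}$ therefore have mean at least $2^{-s}$ for $j\le i_0$, and at most $-2^{-s-1}$ for $j>i_0+s$.

If $\hat\imath_s=i_0-x$ or $\hat\imath_s=i_0+s+x$ with $x\ge1$, then a specified sum of $x$ independent increments deviates from its mean by at least $x2^{-s-1}$. By Hoeffding's inequality this has probability at most $e^{-c_fx}$. Summing over large $x$ shows that $|\hat\imath_s-i^*|$, and hence $\ell_{i^*}$, is bounded as required.

*Lower bounds.* By [6, Theorem 1.1], a non-adaptive algorithm for the noiseless model that outputs a value in $[d,2d]$ with probability at least $2/3$, for every defective set, uses $\Omega(\log p)$ tests. This applies to $\hat d/(1-\varepsilon)$ after a random relabeling of the items.

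Now let $f(k)=\frac12+\frac14\mathbb 1\{k=1\}$, and let $d$ be uniform on $\{2,4,\dots,2^{J'}\}$, where $J'=\lfloor\log_2(p/2)\rfloor$. For a pool $A$ of size $qp$, Lemma 4 gives
$$\mathbb P\{|A\cap\mathcal D|=1\}\le\frac3{J'}\sum_{j=1}^{J'}2^jq(1-q)^{2^j-1}\le\frac6{J'}\sum_{k\ge0}q(1-q)^k\le\frac6{J'}.$$
Compare the outcomes with independent fair bits. This shows that, given the design, the mutual information between $\mathcal D$ and the outcomes is at most $6n/J'$. A successful counter determines $d$ with probability at least $3/4$. Fano's inequality then gives $6n/J'\ge\frac34\log J'-\log2$. ∎

## VI. CONCLUSION

A tester who does not know the channel can still count the defectives, with a certificate and without locating any of them. For every channel and every profile of pool sizes, the cost is the reciprocal of the information per test, up to polylogarithmic factors. Pairs of overlapping pools attain this cost, while independent Bernoulli pools can need exponentially more tests.

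Two quantitative questions remain. The first is the true size of the factor between Theorems 2 and 3. It is unbounded: the last channel of Theorem 5 has $I_\mu=\Omega(1/\log p)$ for the uniform profile on the densities $2^{-i}$, $i\le J$, yet it needs order $\log p\log\log p$ tests. The second is the optimal dependence on $\varepsilon$, which our converses do not address.

## APPENDIX A: PROOF OF LEMMA 3

Let $l=\log(e/I)$. Write $P_\theta=\mathrm{Ber}(\sin^2\theta)$ for $\theta\in[0,\pi/2]$. The Bhattacharyya coefficient of $P_\theta$ and $P_{\theta'}$ is $\cos(\theta-\theta')$, so
$$D_{\rm KL}(P_\theta\|P_{\theta'})\ge-2\log\cos(\theta-\theta')\ge(\theta-\theta')^2. \tag{21}$$
In the other direction, $x\log x-x+1\le C\log(eR)(\sqrt x-1)^2$ for $0\le x\le R$ and $R\ge1$. Hence, for $0<\zeta\le1/2$ and $\theta'\in[\zeta,\pi/2-\zeta]$,
$$D_{\rm KL}(P_\theta\|P_{\theta'})\le C\log(1/\zeta)\,(\theta-\theta')^2. \tag{22}$$

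Let $\Theta=\arcsin\sqrt{f(N)}$, let $\theta_0$ be a median of $\Theta$, and put $H=\mathbb E(\Theta-\theta_0)^2$. Apply (2) and (22) with $\theta'$ the point of $[\zeta,\pi/2-\zeta]$ nearest to $\theta_0$. This gives
$$I\le C\log(1/\zeta)\,(H+\zeta^2).$$
Taking $\zeta$ to be a small constant multiple of $I$, we get $H\ge cI/l$.

Deviations $|\Theta-\theta_0|<\sqrt H/2$ contribute at most $H/4$ to $H$. The remaining deviations fall into $O(l)$ dyadic ranges, with two possible signs. After exchanging the two outcomes if necessary, there is thus $\Delta\in(0,\pi/2]$ such that
$$\phi\triangleq\mathbb P\{\Theta\ge\theta_0+\Delta\}\quad\text{satisfies}\quad\phi\Delta^2\ge cI/l^2.$$
In particular, $\log(4/\phi)\le Cl$.

Let $m$ be the least power of two that is at least $4\log(4/\phi)/\Delta^2$, so that $1\le m\le Cl/\Delta^2$. Let $T=\{i:i/m\ge\sin^2(\theta_0+\Delta/2)\}$. By (21) and Chernoff's bound, $g(N)\le\phi/4$ when $\Theta\le\theta_0$, and $g(N)\ge1-\phi/4$ when $\Theta\ge\theta_0+\Delta$. The first of these events has probability at least $1/2$. With $\tilde N$ an independent copy of $N$,
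$$\mathrm{Var}\,g(N)=\mathbb E\big(g(N)-g(\tilde N)\big)_+^2\ge\tfrac12\,\mathbb E\big(g(N)-\phi/4\big)_+^2\ge\phi/8.$$
It follows that
$$\mathbb Eg(N)^2\le2\,\mathbb E\big(g(N)-\phi/4\big)_+^2+\phi^2/8\le5\,\mathrm{Var}\,g(N).$$
Finally, $\mathrm{Var}\,g(N)/m\ge c\phi\Delta^2/l\ge cI/l^3$. ∎

## APPENDIX B: PROOF OF LEMMA 4

The cases $q\in\{0,1\}$ are trivial. Otherwise, the ratio of the two probabilities equals
$$\frac{\mathbb P\{\mathrm{Bin}(p-d,q)=qp-k\}}{\mathbb P\{\mathrm{Bin}(p,q)=qp\}}.$$
The denominator is at least $(8p\sigma^2)^{-1/2}$ [20, Lemma 17.5.1]. For $|x|\le\pi$ we have $|1-q+qe^{ix}|\le\exp(-2\sigma^2x^2/\pi^2)$. By Fourier inversion, the numerator is therefore at most $\sqrt{\pi/(8(p-d)\sigma^2)}$. The ratio is at most $\sqrt{\pi p/(p-d)}\le\sqrt{2\pi}<3$. ∎
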